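\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ob}{\bar{\bm\Omega}}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\cum}{\mathrm{cum}}

\title{Treatment effects in a short-panel factor model when units select on the errors: selection supplies its own instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fusejima and Ishihara (2025) identify the Average Treatment Effect on the Treated (ATT) in a short panel by using nonlinear transformations of covariates as instruments in the untreated group. This paper asks what their formula recovers when units select on the idiosyncratic errors, possibly including the post-treatment error. In a separable threshold-crossing model, such selection acts as additional factors, and it makes the instruments relevant for those factors. Except at isolated values of the selection intercept, every solution of the untreated group's moment equations gives the true ATT. Selection on an index of normal errors adds at most one factor. Under logistic selection with a bounded confounder, we also obtain a uniform result that assumes no lower bound on relevance. With $N_1$ of $N$ units treated, a ridge estimator converges at the rate $(N_1^2/N)^{-\alpha/2+o(1)}$, where $\alpha$ is an explicit ratio of elliptic integrals. The exponent is minimax optimal under a side condition that holds whenever treatment is not rationed. Uniformly consistent estimation is possible if and only if $N_1/\sqrt N\to\infty$.
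\end{abstract}

\section{Introduction}\label{sec:1}

Panel data are attractive for policy evaluation because outcomes recorded before a policy show how participants differ from non-participants. The difference in differences (DID) method treats this difference as constant over time. Linear factor models let it vary, and several methods identify the Average Treatment Effect on the Treated (ATT) in such models with a fixed number of periods (Imbens et al., 2021; Callaway and Karami, 2023). These methods attribute selection to the factor loadings and require the idiosyncratic errors to be unrelated to the treatment. That requirement is doubtful when units choose the treatment. Workers enter training after a bad earnings shock (Ashenfelter and Card, 1985), or because they foresee one, and such behavior also tends to invalidate DID (Ghanem et al., 2022).

In this paper, we ask what the method of Fusejima and Ishihara (2025), henceforth FI, recovers under such selection. FI use nonlinear transformations of time invariant covariates as instruments for the pre-treatment outcomes. They assume that the errors are exogenous given the treatment and that the instruments satisfy a rank condition. We show that a failure of exogeneity adds factors to the model, and that the rank condition for these factors holds automatically outside a discrete set of selection intercepts. Consequently, if the moment equations of FI can be solved in the untreated group, their formula is correct for the treated group. Solvability is a property of the observed distribution, and it can hold with a single pre-treatment period.

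Our key assumption is that treatment follows a threshold-crossing rule with a logistic or normal taste shock, and that the covariates are separable from the unobservables. The selection index and the distribution of the confounder are unknown. No covariate is excluded from the outcome equation, and serial correlation is unrestricted.

The basic idea is that FI compute their moments conditionally on being untreated. Conditioning adds a term of the inverse Mills ratio type to the mean outcome in every period. This term is nonlinear in the covariates, so nonlinear weight functions detect it. The same term determines the gap between the two groups. A combination of periods that removes it from the untreated group therefore removes the selection bias.

For estimation, we study the ridge estimator of FI averaged over the treated units. It is $\sqrt N$-consistent at a fixed distribution. Because selection may produce arbitrarily weak instruments, we also derive a worst-case rate and a matching lower bound on its exponent. If treatment is not rationed and the observed and unobserved parts of the selection index range over the same symmetric interval, the minimax rate is $N^{-1/4+o(1)}$. The estimator attains it without estimating the selection equation.

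This paper is related to three groups of studies. First, Arkhangelsky and Hirshberg (2023) justify synthetic controls under selection on loadings and past shocks when the number of pre-treatment periods grows; see also Zhang (2026). Ishimaru (2026) allows selection on the shock of one reference period in a short panel, under conditional independence across blocks of periods. We keep the number of periods fixed and allow selection on the post-treatment error, at the price of separability.

Second, identification through a nonlinear selection correction goes back to Heckman (1979), with semiparametric versions in Escanciano et al.\ (2016) and Pan et al.\ (2024). Ashenfelter and Card (1985) already use the fact that index selection on normal errors shifts all periods proportionally. Here the pre-treatment outcomes replace both a parametric correction and identification at infinity. Entner et al.\ (2013) and Huber and Kueck (2022) infer unconfoundedness from a conditional independence by assuming faithfulness, and it is known that an instrument can serve as a negative control exposure (Shi et al., 2020). Our argument shares this logic, but our covariates affect the outcome directly, and we prove the required absence of cancellation for all but isolated intercepts.

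Third, harmonic measure is the classical tool for the stability of analytic continuation (Trefethen, 2020). The preprint \emph{Extrapolation beyond overlap} (2027) uses it to obtain minimax rates when an analytic regression function is extrapolated across a gap in overlap. In our problem analyticity in the selection index comes from the link, and the effect of the confounder need not be smooth.

Section \ref{sec:2} describes the model. Sections \ref{sec:3} and \ref{sec:4} treat identification and estimation, and Section \ref{sec:5} concludes. All proofs are in the Appendix.

\section{Settings}\label{sec:2}

We observe $N$ units in periods $t=-T_0,\ldots,0$, where $T_0\ge1$ is fixed, and we let $T=T_0+1$. Units with $D=1$ are treated in period $0$. Later periods can be handled one at a time. The observed outcomes are $Y_t=Y_t(0)$ for $t<0$ and $Y_0=DY_0(1)+(1-D)Y_0(0)$. We write $\bm Y(0)=(\bm Y_{pre}',Y_0(0))'\in\mathbb R^T$ and omit the unit index where possible. The parameter of interest is $\tau=E[Y_0(1)-Y_0(0)|D=1]$.

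\begin{assumption}\label{a:1}
The units are i.i.d. The covariate vector $Z\in\mathbb R^d$ contains a constant, $E[ZZ']$ is nonsingular, and
\[
Y_t(0)=b_t'Z+F_t'\lambda+\epsilon_t,\qquad \lambda=h(Z)+u\in\mathbb R^r,
\]
where $b_t$ and $F_t$ are non-random. The variables $Z$, $h(Z)$, $u$, $\epsilon_t$ and $Y_0(1)$ are square integrable, and $u$ and $\epsilon_t$ have mean zero.
\end{assumption}

Let $\mu(Z)$ and $e$ be the $T$-vectors with entries $b_t'Z+F_t'h(Z)$ and $F_t'u+\epsilon_t$, so that $\bm Y(0)=\mu(Z)+e$. FI assume $E[\epsilon_t|D,Z]=0$. We replace this condition with a model of selection.

\begin{assumption}\label{a:2}
There is a scalar unobservable $\psi$, independent of $Z$, such that
\[
E[e|Z,\psi]=g(\psi)\quad\text{and}\quad P(D=1|Z,\psi,\bm Y(0))=\pi\,G(q(Z)-\psi)
\]
for some functions $g$ and $q$ and some $\pi\in(0,1]$. The link $G$ is the logistic or the standard normal distribution function. The support of $q(Z)$ has a finite accumulation point.
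\end{assumption}

\noindent A unit applies if $q(Z)$ exceeds $\psi$ plus an independent taste shock, and a random fraction $\pi$ of the applicants is admitted. The usual case is $\pi=1$. Small values of $\pi$ let us study designs with few treated units. The confounder $\psi$ may depend on $u$, on all the errors, and on the gains from treatment. The restriction on $E[e|Z,\psi]$ is the separability condition used for marginal treatment effects (Brinch et al., 2017). It holds if $(e,\psi)$ is independent of $Z$. FI leave the dependence of $\lambda$ on $(D,Z)$ free, so neither set of assumptions contains the other.

We use the following objects from FI. Let $\bm\beta=(\bm\beta_{pre},\beta_0)=E[ZZ'|D=0]^{-1}E[Z\bm Y(0)'|D=0]$ and $\bm\xi=\bm Y(0)-\bm\beta'Z$. For square integrable weight functions $\omega=(\omega_1,\ldots,\omega_R)'$, let
\[
\Ob=(\bm\Omega,\bm\Omega_0)=E[\omega(Z)\bm\xi'|D=0],
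\]
where $\bm\Omega_0$ is the last column. FI solve $\bm\Omega f=\bm\Omega_0$ by a generalized inverse and impute $Y_0(0)$ by $\beta_0'Z+f'(\bm Y_{pre}-\bm\beta_{pre}'Z)$.

For $v\in\mathbb R^T$, define
\[
\rho_v(Z)=E[v'\bm\xi|Z,D=0],\qquad m_v(Z)=E[v'\bm\xi|Z,D=1].
\]
When $v=(-f',1)'$, $\rho_v$ is the misfit of the imputation in the untreated group, which is observable. The function $m_v$ is its mean error in the treated group, which is not.

We call the weight functions \emph{exhaustive} if $\Ob v=0$ implies $\rho_v=0$. Take any sequence that spans, together with $Z$, a dense subspace of $L^2(P_Z)$. Its first $R$ members are exhaustive for all large $R$, because the null spaces of $\Ob$ decrease to $\{v:\rho_v=0\}$ in a finite dimensional space. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the norm of $L^2(P_Z)$.

\section{Identification}\label{sec:3}

\subsection{Intuition}

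Define
\[
p(s)=\pi E[G(s-\psi)],\qquad k(s)=-\frac{\pi E[g(\psi)G(s-\psi)]}{1-p(s)}.
\]
The propensity score is $p(q(Z))\in(0,1)$. Since $E[e|Z]=0$ and $E[eD|Z]=-\{1-p(q(Z))\}k(q(Z))$, we have
\begin{equation}\label{eq:basic}
\rho_v(Z)=v'\{\mu(Z)-\bm\beta'Z\}+v'k(q(Z)),\qquad
m_v(Z)=\rho_v(Z)-\frac{v'k(q(Z))}{p(q(Z))}.
\end{equation}

Consider a simple case with $T_0=1$, $h=0$, a continuous covariate and a linear index $q$. Let $e\sim N(0,\Sigma)$ be independent of $Z$, and let $\psi=a'e$. The loadings are independent of the covariates, so no weight function is relevant in the whole population. In the untreated group, however, $k(s)=\ell(s)\Sigma a$ for a nonlinear scalar function $\ell$. This is a one-factor model with factor path $\Sigma a$. If $(\Sigma a)_{-1}\ne0$, a weight function correlated with the nonlinear part of $\ell(q(Z))$ yields $f=(\Sigma a)_0/(\Sigma a)_{-1}$. Then $v'k=0$, and the imputation is unbiased. DID sets $f=1$ and is biased in general.

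Two difficulties arise beyond this example. The term $v'k(q(Z))$ may be linear in $Z$, as in the selection model of Olsen (1980), or it may cancel against $v'\mu(Z)$. In either case $\rho_v$ can vanish while $m_v$ does not. Moreover, approximate cancellation may occur even when exact cancellation does not. We take these difficulties in turn.

\subsection{Main identification results}

Let $\mathcal G$ be the linear span of the coordinates of $Z$ and $h(Z)$. We call the design \emph{regular} if
\[
v'k(q(Z))\in\mathcal G\quad\Longrightarrow\quad v'g(\psi)=0\ \text{ a.s.}
\]
Irregular designs exist, as the choice $\mu(Z)=-k(q(Z))$ shows. Our first result states that they are isolated, whatever the functions $h$, $q$ and $g$ and the distribution of $\psi$.

\begin{theorem}\label{t:1}
Let Assumptions \ref{a:1} and \ref{a:2} hold. Fix the distribution of $(Z,\psi,\bm Y(0))$, and consider the designs obtained by replacing $q$ with $q+c$, $c\in\mathbb R$.
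\begin{enumerate}
\item[(a)] If $\pi<1$, or if $E[\exp(t|g(\psi)|)]<\infty$ for some $t>0$, then each bounded interval contains only finitely many $c$ for which the design is not regular.
\item[(b)] If every element of $\mathcal G$ that is a function of $q(Z)$ is affine in $q(Z)$, then the design is regular for every $c$.
\end{enumerate}
\end{theorem}

Let $\mathcal S\subset\mathbb R^T$ be the span of the support of $g(\psi)$. It is the space of factor paths created by selection. Let $\mathcal M$ be the orthogonal complement of $\{v:v'\mu(Z)\text{ is linear in }Z\}$. It is the space of factor paths for which the covariates are relevant in the whole population, and $\dim\mathcal M\le r$.

\begin{theorem}\label{t:2}
Let Assumptions \ref{a:1} and \ref{a:2} hold, with a regular design and exhaustive weight functions. Then the row space of $\Ob$ is $\mathcal M+\mathcal S$. The equation $\bm\Omega f=\bm\Omega_0$ is solvable if and only if $(0,\ldots,0,1)'\notin\mathcal M+\mathcal S$, and every solution satisfies
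\[
E[Y_0(0)|D=1,Z]=\beta_0'Z+f'\{E[\bm Y_{pre}|D=1,Z]-\bm\beta_{pre}'Z\}\quad\text{a.s.}
\]
\end{theorem}

\noindent Thus $\Ob$ contains every direction in which the two groups differ. Its rank may be smaller than $r$, but the factors that it misses cause no bias. Solvability means that no combination of the original and the new factors appears for the first time in period $0$. The next result counts the new factors in leading cases.

\begin{proposition}\label{p:1}
Let Assumptions \ref{a:1} and \ref{a:2} hold.
\begin{enumerate}
\item[(a)] Suppose that $\bm\epsilon\sim N(0,\Sigma)$ is independent of $u$, and that $\psi$ is any function of $(u,a'\bm\epsilon)$. Then $\mathcal M+\mathcal S$ is contained in the span of the $r$ factor paths and $\Sigma a$.
\item[(b)] Suppose that $e=LX$, where $X$ has mean zero and a finite moment generating function near zero, and that $\psi$ is a function of $a'X$. Let $\cum_j(a)$ be the $j$th cumulant of $a'X$, and let $\mathcal C(a)=\mathrm{span}\{\nabla\cum_j(a):j\ge2\}$. Then $\mathcal S\subset L\mathcal C(a)$, with equality if the function is one-to-one.
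\item[(c)] If, in (b), the coordinates of $X$ are i.i.d., nondegenerate and not normal, and $a\ge0$, then $\dim\mathcal C(a)$ is the number of distinct positive entries of $a$.
\end{enumerate}
\end{proposition}

\noindent In case (a), $T_0=r+1$ suffices if the pre-treatment parts of these $r+1$ vectors are linearly independent. The researcher need not know $a$ or $\Sigma$. By (b), elliptical errors give one factor and normal mean-variance mixtures give at most two, since their cumulants depend on $a$ through one quadratic form and at most one linear form. By (c), selection on an average of i.i.d.\ shocks gives one factor whether or not they are normal. Part (c) also shows the limit of the method. If $e=X$, $\psi=a'X$, and all $T$ weights are positive and distinct, then $\mathcal S=\mathbb R^T$. By Theorem \ref{t:2}, this failure is visible, because the moment equations then have no solution.

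\subsection{Approximate fit}

We now bound the bias in terms of the misfit, uniformly over $g$ and the distribution of $\psi$. For this purpose we bound the confounder, as in the sensitivity model of Rosenbaum (2002).

\begin{assumption}\label{a:3}
(i) $G$ is logistic and $|\psi|\le\gamma$ for some $\gamma>0$.
(ii) The nonconstant covariates are supported on $[-1,1]^{d-1}$, with a density bounded above and away from zero.
(iii) $h$ and $q$ are real analytic on a neighborhood of this cube, and $q$ maps the cube onto $[s_0,s_1]$, where $s_0<s_1$.
(iv) Every element of $\mathcal G$ that is a function of $q(Z)$ is affine in $q(Z)$.
\end{assumption}

\noindent Condition (iv) holds if $q$ and $h$ are linear. With two or more nonconstant covariates it also allows nonlinear loadings, for example $q(z)=z_2+z_3$ and $h(z)=z_2^2$. Let $Q(x)=(x+e^{\gamma})(x+e^{-\gamma})(x-e^{s_0})(x-e^{s_1})$, and define
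\begin{equation}\label{eq:alpha}
\alpha=\int_{-e^{-\gamma}}^{0}\frac{dx}{\sqrt{|Q(x)|}}\bigg/\int_{-e^{-\gamma}}^{e^{s_0}}\frac{dx}{\sqrt{|Q(x)|}}\ \in(0,1).
\end{equation}
If $[s_0,s_1]=[-\gamma,\gamma]$, then $Q$ is even and $\alpha=1/2$.

\begin{theorem}\label{t:3}
Let Assumptions \ref{a:1}--\ref{a:3} hold, and let $0<\alpha'<\alpha$. Put $\Delta_v=\|\rho_v\|/\pi$ and $\sigma_v=E|v'g(\psi)|$. Then, for all $v\in\mathbb R^T$,
\[
\sup_z|m_v(z)|\le C\left(\Delta_v+\sigma_v^{1-\alpha'}\Delta_v^{\alpha'}\right),
\]
where $C$ depends only on $(\alpha',\gamma,q,h,P_Z)$.
\end{theorem}

\noindent Theorem \ref{t:3} assumes neither a rank condition nor solvability. It applies to every choice of $f$, including the DID weights.

\section{Estimation}\label{sec:4}

Let $\hat{\bm\beta}$, $\hat{\bm\Omega}$ and $\hat{\bm\Omega}_0$ be the sample counterparts computed from the untreated units, and let $N_1$ be the number of treated units. We use the ridge estimator of FI, which is related to that of Imbens et al.\ (2021), with the penalty $\delta_N=R/N$:
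\begin{align*}
\hat f&=\arg\min_f\ |\hat{\bm\Omega}_0-\hat{\bm\Omega}f|^2+\delta_N|f|^2,\\
\hat\tau&=\frac1{N_1}\sum_{i:D_i=1}\left\{Y_{i0}-\hat\beta_0'Z_i-\hat f'(\bm Y_{i,pre}-\hat{\bm\beta}_{pre}'Z_i)\right\}.
\end{align*}

For the uniform results, fix $(\gamma,q,h,P_Z)$ as in Assumption \ref{a:3} and a constant $M\ge T$. Let $\mathcal P(\pi)$ be the class of models with admission rate $\pi$ that satisfy Assumptions \ref{a:1}--\ref{a:3} and the following condition.

\begin{assumption}\label{a:4}
$E[|\bm Y(0)|^2+Y_0(1)^2\,|\,Z,D]\le M$ a.s., and $\rho_v=0$ for some $v=(-f',1)'$ with $|f|\le M$.
\end{assumption}

\noindent This class places no lower bound on the singular values of $\bm\Omega$. The effective sample size turns out to be
\[
n=N\pi^2,
\]
which is of the order of $(E N_1)^2/N$.

\begin{theorem}\label{t:4}
\begin{enumerate}
\item[(a)] Fix a model and weight functions that satisfy the conditions of Theorem \ref{t:2}. Suppose that $\bm\Omega f=\bm\Omega_0$ is solvable and that $\bm Y(0)$, $Z$ and $\omega(Z)$ have finite fourth moments. Then $\hat\tau-\tau=O_p(N^{-1/2})$.
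\item[(b)] Suppose that $n=N\pi_N^2\to\infty$. Let the weight functions be the orthonormal products of Legendre polynomials of degree at most $J$ in each coordinate, where $J/\log n\to\infty$ and $\log J/\log n\to0$. Then, for every $\alpha'<\alpha$ and along every sequence of models in $\mathcal P(\pi_N)$,
\[
\hat\tau-\tau=O_p(n^{-\alpha'/2}).
\]
\end{enumerate}
\end{theorem}

The estimator does not use $q$, $h$, $\gamma$ or the link. The next result shows that knowing them would not improve the exponent.

\begin{theorem}\label{t:5}
There is a constant $c>0$, not depending on $N$ or $\pi$, with the following property. If $\pi=1$ or $s_0+s_1\le0$, then every estimator $\tilde\tau$ satisfies
\[
\sup_{P\in\mathcal P(\pi)}P\left(|\tilde\tau-\tau|\ge c\min\{1,n^{-\alpha/2}\}\right)\ge\frac14.
\]
In all cases, the same bound holds with $n^{-1/2}$ in place of $n^{-\alpha/2}$.
\end{theorem}

\noindent Hence, if $\pi=1$ or $s_0+s_1\le0$, the minimax rate is $n^{-\alpha/2+o(1)}$. It also follows that Theorem \ref{t:3} cannot hold with $\alpha'>\alpha$, since the proof of Theorem \ref{t:4} would then give a faster rate.

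\begin{remark}
By Theorems \ref{t:4} and \ref{t:5}, uniformly consistent estimation is possible if and only if $N\pi^2\to\infty$. The number of treated units must therefore be of larger order than $\sqrt N$. Selection is detected through the trace that it leaves in the untreated group, and this trace has size $\pi$. In particular, the robustness found here does not extend to the case of a single treated unit, on which the estimation results of FI focus.
\end{remark}

\begin{remark}
Weak confounding alone does not slow the rate. Suppose that $\bm Y(0)=L\tilde{\bm Y}$, where the selection rule and the vector $\tilde{\bm Y}$ are fixed and satisfy the conditions of Theorem \ref{t:2} with finite fourth moments. Inequality \eqref{eq:lip} below, applied to $\tilde{\bm Y}$ and $L'v$, has a constant that does not depend on $L$. Part (a) then holds uniformly over bounded $L$ that admit a bounded solution $f$, even as the factors or their selection effects shrink to zero.
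\end{remark}

\section{Conclusion}\label{sec:5}

We have shown that nonlinear covariate instruments, computed in the untreated group, can correct for selection on idiosyncratic errors with a fixed number of periods. Selection adds factors, and in regular designs it also makes the instruments relevant for them. Under bounded logistic selection, the observable misfit bounds the bias, and a ridge estimator attains the optimal exponent in the cases covered by Theorem \ref{t:5}.

The main requirements are separability, a smooth link, and a covariate that shifts participation and takes many values. Exact solvability also requires that selection create few factors. We have not determined the subpolynomial term in the minimax rate, and we have not studied confidence intervals or finite sample performance.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
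Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Ashenfelter, O. and D. Card (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. \emph{Review of Economics and Statistics} 67.

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. \emph{Journal of Political Economy} 125.

Callaway, B. and S. Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. \emph{Journal of Econometrics} 233.

Entner, D., P. Hoyer and P. Spirtes (2013). Data-driven covariate selection for nonparametric estimation of causal effects. \emph{AISTATS}.

Escanciano, J. C., D. Jacho-Ch\'avez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7.

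\emph{Extrapolation beyond overlap: Minimax risk and model sensitivity} (2027). arXiv:2612.45279.

Fusejima, K. and T. Ishihara (2025). Identification and estimation of treatment effects in a linear factor model with fixed number of time periods. arXiv preprint.

Ghanem, D., P. Sant'Anna and K. W\"uthrich (2022). Selection and parallel trends. arXiv:2203.09001.

Heckman, J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47.

Huber, M. and J. Kueck (2022). Testing the identification of causal effects in observational data. arXiv:2203.15890.

Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Kagan, A., Yu. Linnik and C. R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

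Nehari, Z. (1952). \emph{Conformal Mapping}. McGraw-Hill.

Olsen, R. (1980). A least squares correction for selectivity bias. \emph{Econometrica} 48.

Pan, Z., Z. Wang, J. Zhang and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Rosenbaum, P. (2002). \emph{Observational Studies}, 2nd ed. Springer.

Shi, X., W. Miao and E. Tchetgen Tchetgen (2020). A selective review of negative control methods in epidemiology. \emph{Current Epidemiology Reports} 7.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics} 60.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
\endgroup

\appendix

\section{Proofs of the main results}\label{sec:a}

The proofs use Lemmas \ref{l:1} and \ref{l:2} in Appendix \ref{sec:b} and Lemma \ref{l:3} in Appendix \ref{sec:c}. Under Assumption \ref{a:3}, we write
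\[
x_0=e^{s_0},\quad x_1=e^{s_1},\quad I=[x_0,x_1],\quad K=[-e^\gamma,-e^{-\gamma}],\quad \Ch=\mathbb C\cup\{\infty\}.
\]
In that setting, $c$ and $C$ denote positive constants that do not depend on $N$, $\pi$, $g$ or the distribution of $\psi$. On $[s_0,s_1]$ we have $c\pi\le p\le\pi$ and $1-p\ge c$. The $L^2$ norms under $P_Z$, under $P_{Z|D=0}$ and under Lebesgue measure are therefore uniformly equivalent.

\begin{proof}[Proof of Theorem \ref{t:1}]
We first record three properties of $k$.

(i) Both links extend to bounded holomorphic functions on the strip $|\mathrm{Im}\,s|<1$, and $p<1$ on $\mathbb R$. Hence $k$ is real analytic. By dominated convergence, $k(s)\to0$ as $s\to-\infty$.

(ii) If $v'k\equiv0$, differentiation gives $E[v'g(\psi)G'(s-\psi)]=0$ for all $s$. The Fourier transform of $G'$ has no zeros, so $E[v'g(\psi)e^{it\psi}]=0$ for all $t$. Thus $v'g(\psi)=0$ a.s.

(iii) Under the condition in (a), $|k(s)|=O(s^2)$ as $s\to\infty$. Indeed, $k$ is bounded if $\pi<1$. Otherwise, $k(s)=E[g(\psi)\{1-G(s-\psi)\}]/\{1-p(s)\}$ is a mean of $g$ under a probability measure with density at most $1/\{1-p(s)\}$. Jensen's inequality gives
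\[
t|k(s)|\le\log E[e^{t|g(\psi)|}]-\log\{1-p(s)\}.
\]
For any $b$ with $P(\psi\ge-b)>0$, we have $1-p(s)\ge P(\psi\ge-b)\{1-G(s+b)\}$, and the claim follows.

Let $\mathcal A$ be the space of real analytic functions $a$ on $\mathbb R$ with $a(q(Z))\in\mathcal G$. The support of $q(Z)$ has an accumulation point, so the map $a\mapsto a(q(Z))$ is injective on analytic functions. Hence $\mathcal A$ is finite dimensional. Shifting $q$ does not change the function $k$. By (ii), the design with index $q+c$ can be irregular only if $v'k(\cdot+c)\in\mathcal A$ for some $v$ with $v'k\not\equiv0$.

Part (a) now follows from Lemma \ref{l:1} with $\mathcal K=\{v'k:v\in\mathbb R^T\}$. In (b), $\mathcal A$ consists of affine functions, and an affine function that vanishes at $-\infty$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
By exhaustiveness, $\Ob v=0$ if and only if $\rho_v=0$. If $\rho_v=0$, then \eqref{eq:basic} gives $v'k(q(Z))\in\mathcal G$. Regularity yields $v'g(\psi)=0$, so $v'k\equiv0$ and $v'\mu(Z)$ is linear in $Z$. Thus $v\perp\mathcal M+\mathcal S$.

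Conversely, if $v\perp\mathcal M+\mathcal S$, then $E[v'\bm Y(0)|Z,D=0]$ is linear in $Z$. It equals its linear projection, so $\rho_v=0$. The null space of $\Ob$ is therefore $(\mathcal M+\mathcal S)^\perp$.

This space contains a vector with last coordinate one if and only if $(0,\ldots,0,1)'\notin\mathcal M+\mathcal S$. For such a vector $v=(-f',1)'$, \eqref{eq:basic} gives $m_v=0$, which is the stated formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:1}]
(a) The vector $E[e|u,a'\bm\epsilon]$ is a combination of the factor paths plus a multiple of $\Sigma a$, and $g(\psi)$ is a conditional mean of it. If $v$ is orthogonal to the factor paths, then $v'\mu(Z)$ is linear, so $\mathcal M$ lies in their span.

(b) We use the standard argument for zero regression (Kagan et al., 1973). By uniqueness of Laplace transforms, $E[y'X|a'X]=0$ if and only if $E[y'Xe^{ta'X}]=0$ for all $t$ near zero. Moreover,
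\[
\frac{E[y'Xe^{ta'X}]}{E[e^{ta'X}]}=\sum_{j\ge2}\frac{t^{j-1}}{j!}\,y'\nabla\cum_j(a).
\]
Hence the support of $E[X|a'X]$ spans $\mathcal C(a)$. Finally, $g(\psi)$ is a conditional mean of $LE[X|a'X]$, and the two are equal in the one-to-one case.

(c) Here $\cum_j(a)=c_j\sum_la_l^j$. By Marcinkiewicz's theorem, a nondegenerate distribution with finitely many nonzero cumulants is normal, so infinitely many $c_j$ are nonzero. Thus $y\perp\mathcal C(a)$ implies $\sum_ly_la_l^{j-1}=0$ for infinitely many $j$. Divide by the power of the largest weight, let $j\to\infty$, and repeat with the remaining weights. This shows that $y$ sums to zero over each group of equal positive weights. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}]
By \eqref{eq:basic},
\begin{equation}\label{eq:split}
\rho_v=\chi+\pi\kappa(q),\qquad \chi\in\mathcal G,\quad \kappa=v'k/\pi.
\end{equation}
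All norms on $\mathcal G$ are equivalent. If $\sigma_v=0$, then $m_v=\rho_v=\chi$ and the result follows. Otherwise, by homogeneity, we may take $\sigma_v=1$.

Let $\Pi$ denote conditional expectation given $q(Z)$. Then
\[
\|\chi-\Pi\chi\|=\|\rho_v-\Pi\rho_v\|\le\pi\Delta_v.
\]
On the finite dimensional space $\mathcal G$, the kernel of the linear map $\chi\mapsto\chi-\Pi\chi$ consists of affine functions of $q$, by Assumption \ref{a:3}(iv). Hence $\chi$ is within $C\pi\Delta_v$ of an affine function of $q$. By \eqref{eq:split}, $\kappa(q)$ is within $C\Delta_v$ of such a function.

Lemma \ref{l:2} with $\zeta=v'g$ gives $\sup_{[s_0,s_1]}|\kappa|\le C\Delta_v^{\alpha'}$. Consequently, $\sup|\chi|\le C\|\chi\|\le C(\Delta_v+\Delta_v^{\alpha'})$. The result follows from $m_v=\chi+\pi\kappa(q)-\pi\kappa(q)/p(q)$ and $p\ge c\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:4}]
The first step is common to both parts. With probability tending to one, there are at least $cN$ untreated and $cN\pi$ treated units. Also $\hat{\bm\beta}-\bm\beta=O_p(N^{-1/2})$. Writing $\mathbb E_0$ for the average over untreated units,
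\[
(\hat{\bm\Omega},\hat{\bm\Omega}_0)-\Ob=(\mathbb E_0[\omega\bm\xi']-\Ob)-\mathbb E_0[\omega Z'](\hat{\bm\beta}-\bm\beta).
\]
We have $E[|\omega|^2|\bm\xi|^2|D=0]=O(R)$, and $|\mathbb E_0[\omega Z']|=O_p(\sqrt R)$ by the Cauchy--Schwarz inequality. The left side therefore has norm $O_p(\sqrt{\delta_N})$.

Let $\hat v=(-\hat f',1)'$. At a bounded solution $f$ of the population equation, the ridge criterion is $O_p(\delta_N)$. Its value at $\hat f$ is no larger. Hence
\begin{equation}\label{eq:ridge}
|\hat v|=O_p(1),\qquad|\Ob\hat v|=O_p(\sqrt{R/N}).
\end{equation}
Applying Chebyshev's inequality to the averages over treated units, we obtain
\begin{equation}\label{eq:exp}
\hat\tau-\tau=\hat v'E[\bm\xi|D=1]+O_p((N\pi)^{-1/2}).
\end{equation}

(a) By the proof of Theorem \ref{t:2}, $\Ob v=0$ implies $m_v=0$. So $E[\bm\xi|D=1]$ lies in the row space of $\Ob$, and for a constant $C_0$ that depends on the model,
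\begin{equation}\label{eq:lip}
|v'E[\bm\xi|D=1]|\le C_0|\Ob v|\quad\text{for all }v.
\end{equation}
Combine this with \eqref{eq:ridge} and \eqref{eq:exp}.

(b) We bound $\|\rho_v\|$ by $|\Ob v|$, uniformly in $v$. Assumption \ref{a:4} gives $\sigma_v\le C|v|$. In \eqref{eq:split}, $\kappa(q)$ extends holomorphically to a fixed complex neighborhood of the cube, with bound $C|v|$; see the first paragraph of the proof of Lemma \ref{l:2}. The function $\chi$ extends with bound $C\|\chi\|\le C(\|\rho_v\|+\pi|v|)$.

Chebyshev expansions of bounded holomorphic functions converge geometrically. There is thus a polynomial $\rho_J=a'\omega$ with
\[
\sup|\rho_v-\rho_J|\le\eta_J:=Ce^{-cJ}(\|\rho_v\|+\pi|v|).
\]
Orthonormality gives $|a|\le C\|\rho_J\|$, and $E[\rho_J\rho_v|D=0]=a'\Ob v$. Therefore
\[
c\|\rho_J\|^2\le E[\rho_J^2|D=0]\le C\|\rho_J\|(|\Ob v|+\eta_J).
\]
It follows that $\|\rho_v\|\le C(|\Ob v|+\eta_J)$. For large $J$, the term $e^{-cJ}\|\rho_v\|$ can be absorbed in the left side, which gives
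\[
\Delta_v\le C\left(|\Ob v|/\pi+e^{-cJ}|v|\right).
\]
By \eqref{eq:ridge}, $\Delta_{\hat v}=O_p(\sqrt{R/n})$, and $R=(J+1)^{d-1}=n^{o(1)}$. Apply Theorem \ref{t:3} with an exponent between $\alpha'$ and $\alpha$. The result follows from \eqref{eq:exp} and $N\pi\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:5}]
We first construct two models from a distribution for $\psi$ and a function $\zeta(\psi)$ with $|\zeta|\le1/4$. Under $P_j$, $j=0,1$, let $Y_0(1)=0$ and
\[
P_j(\bm Y(0)=y\,|\,Z,\psi)=2^{-T}\{1+\zeta(\psi)(y_{-1}+jy_0)\},\qquad y\in\{-1,1\}^T.
\]
Assumption \ref{a:1} holds with $F_t=0$ and constant $\mu$. Since $E[Y_0(0)-jY_{-1}|Z,\psi,D]=0$, both models belong to $\mathcal P(\pi)$. Their ATTs differ by $|E[\zeta|D=1]|$.

The observed distributions differ only for untreated units. Given $(Z,D=0)$, the outcomes have the displayed law with $\zeta$ replaced by $\bar\zeta(Z)=E[\zeta|Z,D=0]$. The $\chi^2$ divergence for one unit is thus at most $\frac43\sup\bar\zeta^2$. Suppose that
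\begin{equation}\label{eq:close}
N\sup\bar\zeta^2\le3/8.
\end{equation}
Then the Kullback--Leibler divergence between the samples is at most $1/2$, and Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two models, any estimator therefore errs by at least $|E[\zeta|D=1]|/2$ with probability at least $1/4$.

For the last statement of the theorem, let $\psi=\pm\gamma$ with equal probabilities and $\zeta=c_0\min\{1,n^{-1/2}\}\psi/\gamma$. Since $E\zeta=0$, we have $|\bar\zeta|\le C\pi\sup|\zeta|$. Since $G$ is strictly increasing, $|E[\zeta|D=1]|\ge c\sup|\zeta|$. A small $c_0$ gives \eqref{eq:close}.

For the main statement, take $\theta$ and $A_l$ from Lemma \ref{l:3}. Define
\[
B=\frac{A_1-A_1(0)}{A_1(\infty)-A_1(0)},\qquad t_l=(1-\pi)\frac{A_l(0)}{A_l(\infty)},\qquad A=c_0A_l\,(1-B+t_lB).
\]
If $\pi=1$ or $s_0+s_1\le0$, then $|t_l|\le1$. The function $A$ is holomorphic on $\Ch\setminus K$ and real on the real axis, and
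\[
|A|\le Cc_0,\qquad\sup_I|A|\le Cc_0\theta^l,\qquad|A(0)|\ge c_0\theta^{\alpha l},\qquad A(\infty)=(1-\pi)A(0).
\]
Its boundary values on the two sides of $K$ are complex conjugates. Shrinking the contour in Cauchy's formula onto $K$ gives
\[
A(x)=A(\infty)+\int_{e^{-\gamma}}^{e^\gamma}\frac{\nu(y)}{x+y}\,dy,
\]
where $\nu$ is real and $|\nu|\le\sup|A|$.

Let $e^\psi$ be uniform on $[e^{-\gamma},e^\gamma]$, and set $\zeta(\psi)=(e^\gamma-e^{-\gamma})e^{-\psi}\nu(e^\psi)$. Then $|\zeta|\le Cc_0$, and
\[
E\zeta=A(0)-A(\infty)=\pi A(0),\qquad E\left[\frac{\zeta\,x}{x+e^\psi}\right]=A(0)-A(x).
\]
Because $G(s-\psi)=e^s/(e^s+e^\psi)$, these identities give $E[\zeta(1-D)|Z]=\pi A(e^{q(Z)})$. Using $P(D=1)\le\pi$, we obtain
\[
|\bar\zeta|\le Cc_0\pi\theta^l,\qquad|E[\zeta|D=1]|\ge|A(0)|-\sup_I|A|\ge c_0(\theta^{\alpha l}-C\theta^l).
\]
Choose $l_0$ such that $C\theta^l\le\theta^{\alpha l}/2$ for all $l\ge l_0$. Let $l$ be the least integer with $l\ge l_0$ and $n\theta^{2l}\le1$. Then $\theta^l\ge c\min\{1,n^{-1/2}\}$. A small $c_0$ ensures both $|\zeta|\le1/4$ and \eqref{eq:close}, which completes the proof.
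\end{proof}

\section{Preliminary Lemmas}\label{sec:b}

The first lemma excludes cancellation at all but isolated intercepts. The second is the stability bound behind Theorem \ref{t:3}.

\begin{lemma}\label{l:1}
Let $\mathcal K$ and $\mathcal A$ be finite dimensional spaces of real analytic functions on $\mathbb R$. Suppose that each member of $\mathcal K$ tends to zero at $-\infty$ and grows at most polynomially at $+\infty$. Then the set of $c$ such that $\kappa(\cdot+c)\in\mathcal A$ for some nonzero $\kappa\in\mathcal K$ has no finite accumulation point.
\end{lemma}

\begin{proof}
Take a basis of $\mathcal A$ together with the translates by $c$ of a basis of $\mathcal K$, and form their Gram matrix in $L^2[0,1]$. Its entries are analytic in $c$. A linear relation among analytic functions on $[0,1]$ holds on $\mathbb R$, so the set in question is the zero set of the determinant. Suppose that this set has an accumulation point. Then the determinant vanishes identically.

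On an interval where the Gram matrix has its maximal rank and a fixed minor of that order is nonzero, Cramer's rule gives a nonzero null vector that is analytic in $c$. We obtain analytic curves $\kappa_c\in\mathcal K\setminus\{0\}$ and $a_c\in\mathcal A$ with
\begin{equation}\label{eq:fe}
\kappa_c(x)=a_c(x-c)\quad\text{for all }x.
\end{equation}
Let $\mathcal V$ be the span of the $\kappa_c$, and let $l=\dim\mathcal V$. The coordinates of $\kappa_c$ in a basis of $\mathcal V$ are linearly independent analytic functions of $c$. Their Wronskian is therefore nonzero on some open interval $O$. For $c\in O$, the functions $\partial_c^j\kappa_c$, $j<l$, span $\mathcal V$.

Let $\tilde{\mathcal A}$ be the finite dimensional space spanned by the derivatives of order less than $l$ of the members of $\mathcal A$. Differentiating \eqref{eq:fe} in $c$ at fixed $x$ shows that $(\partial_c^j\kappa_c)(\cdot+c)\in\tilde{\mathcal A}$ for $j<l$. Hence a fixed nonzero $\kappa\in\mathcal V$ satisfies $\kappa(\cdot+c)\in\tilde{\mathcal A}$ for all $c\in O$.

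The complex span of these translates is nonzero and finite dimensional. It is closed under pointwise limits and hence, by taking difference quotients in $c$, under differentiation. It thus contains an eigenfunction $e^{zs}$ of $d/ds$. This function is a finite combination of translates of $\kappa$. Decay at $-\infty$ forces $\mathrm{Re}\,z>0$, which contradicts polynomial growth at $+\infty$.
\end{proof}

\begin{lemma}\label{l:2}
Let Assumption \ref{a:3} hold and let $0<\alpha'<\alpha$. Suppose that $E|\zeta(\psi)|\le1$, and put $\kappa(s)=-E[\zeta(\psi)G(s-\psi)]/\{1-p(s)\}$. If $\|\kappa(q)-a_0-a_1q\|\le\Delta$ for some $a_0,a_1$, then $\sup_{[s_0,s_1]}|\kappa|\le C\Delta^{\alpha'}$.
\end{lemma}

\begin{proof}
Define
\[
U(x)=E\left[\frac{\zeta(\psi)\,x}{x+e^\psi}\right],\qquad V(x)=1-\pi E\left[\frac{x}{x+e^\psi}\right],\qquad\varphi=-\frac UV.
\]
Then $\kappa(s)=\varphi(e^s)$ and $\varphi(0)=0$. The functions $U$, $V$, $xU'$ and $xV'$ are holomorphic on $\Ch\setminus K$ and uniformly bounded on each of its compact subsets. On $[0,x_1]$ we have $V\ge e^{-\gamma}/(x_1+e^{-\gamma})$. Hence $\varphi$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of $[0,x_1]$.

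We may therefore assume $0<\Delta\le1$. Since $q$ is nonconstant, $|a_0|+|a_1|\le C$. Fix $0<\eta<\alpha-\alpha'$. The Gagliardo--Nirenberg inequality on a cube states that, for some $j$ and $C$ depending on $\eta$,
\[
\|H\|_{C^1}\le C\|H\|_{L^2}^{1-\eta/2}\|H\|_{C^j}^{\eta/2}.
\]
Applied to $H=\kappa(q)-a_0-a_1q$, it gives $|\kappa(s)-a_0-a_1s|\le C\Delta^{1-\eta/2}$ on $[s_0,s_1]$. A second application, on that interval, gives $|\kappa'-a_1|\le C\Delta^{1-\eta}$.

Now consider
\[
\Theta=V^2(x\varphi'-a_1)=x(UV'-U'V)-a_1V^2.
\]
This function is holomorphic on $\Ch\setminus K$. Since $\kappa'(s)=e^s\varphi'(e^s)$, we have $|\Theta|\le C\Delta^{1-\eta}$ on $I$. Let $w$ be the function in Lemma \ref{l:3}. The set $\{w\ge\eta\}$ is compact and disjoint from $K$, so $|\Theta|\le C$ there. The subharmonic function $\log|\Theta|-(w-\eta)\log\Delta$ is then at most $\log C$ on the boundary of $\{\eta<w<1\}$, and hence inside it.

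On $[0,x_1]$ we have $w\ge\alpha$, so $|x\varphi'(x)-a_1|\le C\Delta^{\alpha-\eta}$ there. Taking $x=0$ gives $|a_1|\le C\Delta^{\alpha-\eta}$. Therefore
\[
|\varphi'(x)|\le C\min\{1,\Delta^{\alpha-\eta}/x\}\quad\text{on }(0,x_1].
\]
Integrating from $\varphi(0)=0$ yields $|\varphi|\le C\Delta^{\alpha-\eta}\{1+\log(1/\Delta)\}\le C\Delta^{\alpha'}$ on $[0,x_1]$.
\end{proof}

\section{Auxiliary Lemma}\label{sec:c}

The following lemma collects consequences of the classical conformal map of a doubly slit sphere onto an annulus (Nehari, 1952). The function $w$ is the harmonic measure of $I$.

\begin{lemma}\label{l:3}
\begin{enumerate}
\item[(a)] There is a continuous function $w$ on $\Ch$ that equals $0$ on $K$ and $1$ on $I$, and is harmonic with values in $(0,1)$ elsewhere. It is increasing on $[-e^{-\gamma},x_0]$, and $w(0)=\alpha$. If $s_0+s_1\le0$, then $w(\infty)\le\alpha$.
\item[(b)] There are $\theta\in(0,1)$ and functions $A_l$, $l\ge1$, that are holomorphic on $\Ch\setminus K$, real on the real axis and continuous up to each side of $K$, such that
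\[
|A_l|\le2,\qquad\sup_I|A_l|\le2\theta^l,\qquad|A_l(0)|\ge\theta^{\alpha l},\qquad A_l(\infty)\neq0,\qquad A_1(0)\ne A_1(\infty).
\]
If $s_0+s_1\le0$, then $|A_l(\infty)|\ge|A_l(0)|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:3} (a)]
The Schwarz--Christoffel integral $\int dx/\sqrt{Q(x)}$ maps the upper half plane onto a rectangle. The intervals $K$ and $I$ go to opposite sides. The two remaining arcs of the extended real line, which contain $0$ and $\infty$, go to the other two sides.

An affine map followed by the exponential takes the rectangle onto half of an annulus $\{\theta<|\cdot|<1\}$. Here $K$ goes to the outer semicircle, $I$ goes to the inner one, and the two arcs go to real segments of opposite signs. Reflection across the arcs gives a conformal map $\Phi$ of $\Ch\setminus(I\cup K)$ onto the annulus, with $\Phi(\bar x)=\overline{\Phi(x)}$.

Put $w=\log|\Phi|/\log\theta$. This is the affine coordinate of the rectangle that runs from $0$ on $K$ to $1$ on $I$. On $[-e^{-\gamma},x_0]$ it is thus proportional to $\int_{-e^{-\gamma}}^x|Q|^{-1/2}$, and \eqref{eq:alpha} gives $w(0)=\alpha$.

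Suppose that $x_0x_1\le1$. Let
\[
x_*=\frac{x_0x_1-1}{x_0+x_1+2\cosh\gamma}\in(-e^{-\gamma},0],\qquad\iota(x)=x_*+\frac{(x_0-x_*)(x_1-x_*)}{x-x_*}.
\]
We have $(x_0-x_*)(x_1-x_*)=(e^\gamma+x_*)(e^{-\gamma}+x_*)$. The M\"obius map $\iota$ therefore exchanges the endpoints of each of $I$ and $K$ and maps each interval onto itself. By uniqueness for the Dirichlet problem, $w\circ\iota=w$. Hence $w(\infty)=w(x_*)\le w(0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:3} (b)]
Let $A_l=\Phi^l+\theta^{2l}\Phi^{-l}$. Both terms have modulus at most one. On the two sides of $I$, the limits of $\Phi$ are conjugate and have modulus $\theta$. So $A_l$ has the common limit $2\,\mathrm{Re}\,\Phi^l$ there. By Morera's theorem it extends holomorphically across $I$, where $|A_l|\le2\theta^l$.

At $0$ and $\infty$, $\Phi$ is real with opposite signs, so $A_1(0)\ne A_1(\infty)$. At these two points,
\[
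|A_l|=\theta^{lw}+\theta^{l(2-w)},
\]
which is positive and decreasing in $w\in[0,1]$. The remaining claims follow from (a).
\end{proof}

\end{document}
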